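# Wake-Sleep with Two Binary Hidden Units Can Follow Any Flow, However Long It Sleeps

Claude

*Autonomous unpublished manuscript*

## Abstract

The *wake-sleep* algorithm trains the two networks of a Helmholtz machine on two different objectives. Whether it converges for the binary machines it was designed for has been open since 1995. We approach this question from the viewpoints of optimization and dynamical systems, and answer it in the negative. Following the analysis of stop-gradient learning by Ponce et al. (2025), we first measure how far the updates are from satisfying Schwarz's integrability condition. We then design data for which this defect controls the dynamics. With only *two* hidden units, the learned distribution can be made to follow *any* prescribed flow in a ball, in any dimension, with arbitrarily small error in position and velocity, for all time. The same data and the same open set of initializations work for *every* pair of wake and sleep learning rates, even when each sleep phase is run to completion. In particular, wake-sleep need not converge and need not have a strict Lyapunov function. Two hidden units is the smallest number for which this result holds.

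## 1 Introduction

A *Helmholtz machine* (Dayan et al., 1995) is a pair of networks of stochastic binary units. The *generative* network turns hidden causes into data, and the *recognition* network guesses the causes from the data. In the *wake-sleep* (or *WS*) algorithm (Hinton et al., 1995), each network produces samples that the other treats as fixed targets. The algorithm is a precursor of variational autoencoders and remains a standard model of synaptic plasticity (Bredenberg & Savin, 2023).

The two phases minimize Kullback-Leibler divergences with their arguments in opposite orders, so the usual descent argument does not apply. The classical remedy is to run the sleep phase to completion. If the recognition network can represent the true posterior, this *sleep-well* algorithm increases the likelihood (Ikeda et al., 1998). The assumption typically fails as soon as two hidden causes compete to explain the same observation, because the recognition network treats them as independent.

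**Problem statement.** We ask the following questions about binary Helmholtz machines. (a) Does WS decrease some function, even if it is not the gradient flow of one? (b) Do its bounded trajectories converge, at least when the sleep phase is fast enough? (c) If not, which behaviors are possible?

**Main contributions.** We begin with the optimization perspective.

1. With one hidden unit, a large enough finite sleep rate ensures convergence within any given compact set (Proposition 3.1).
2. With two hidden units, we compute a violation of Schwarz's condition at a stable equilibrium (Proposition 3.2).

We then turn this local defect into a statement about whole trajectories.

3. WS simulates a family of two-player games (Proposition 4.2), and these games simulate every flow (Proposition 4.3). This gives our main result, Theorem 4.4, which answers (c).
4. There is a single finite training set for which the answers to (a) and (b) are negative at all learning rates, the sleep-well limit included (Corollary 4.5). The online algorithm fails to converge on it as well (Corollary 4.6).

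Complete proofs are collected in Section 6.

### 1.1 Related work

The convergence theory of WS has concentrated on models with a representable posterior. Neal & Dayan (1997) study WS for linear Gaussian factor analysis. Ikeda et al. (1998) prove convergence of the sleep-well algorithm for that model and give a condition for general models. Ay (2020) and Várady et al. (2020) develop this analysis for natural gradients. Outside that setting, the sleep phase is known not to optimize the variational bound (Vértes & Sahani, 2018), and other training rules have been proposed (Bornschein & Bengio, 2015). The lack of a known objective does not decide convergence. We know of no published convergence proof or counterexample for binary machines with a non-factorial posterior.

Our starting point is the work of Ponce et al. (2025) on self-supervised learning. They show that stop-gradient updates are not gradients by comparing cross derivatives and perturbing the data distribution, and then study the updates as a dynamical system. We use the same two tools on a different algorithm, and push the second one further: the data are chosen to cancel the symmetric part of the dynamics, so that the asymmetric part takes over. Sutskever & Tieleman (2010) had earlier applied the cross-derivative test to contrastive divergence, and obtained cycles by adding a specially designed regularizer. Here the algorithm is left unchanged.

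Universality theorems are known for competing species (Smale, 1976) and for replicator dynamics (Andrade et al., 2021). Proposition 4.3 borrows two established ideas: non-reciprocal couplings produce rotating states (Fruchart et al., 2021), and fast oscillations produce Lie brackets (Kurzweil & Jarník, 1987; Sussmann & Liu, 1991).

## 2 Problem setting

We consider a fully connected machine with visible units $x\in\{\pm1\}^n$ and one layer of hidden units $z\in\{\pm1\}^k$. Under the generative model $p_\theta$, the $z_j$ are independent, and the $x_i$ are independent given $z$. Under the recognition model $q_\phi$, the $z_j$ are independent given $x$. Their means are

$$
\mathbb E_p z_j=\tanh b_j,\qquad \mathbb E_p[x_i\mid z]=\tanh(a_i+w_i\cdot z),\qquad \mathbb E_q[z_j\mid x]=m_j(x)=\tanh\Big(c_j+\sum_i r_{ij}x_i\Big).
$$

Here $\theta=(b,a,w)$ and $\phi=(c,r)$, with $w_i,r_i\in\mathbb R^k$. Let $\pi$ be the data distribution, $\mu,\nu>0$ the wake and sleep rates, and $\gamma_t$ a sequence of step sizes.

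---

**WS algorithm:** Choose $\theta_0$ and $\phi_0$. For $t=1,2,\dots$:

(a) *Wake.* Draw $x\sim\pi$ and $z\sim q_{\phi_{t-1}}(\cdot\mid x)$. Set $\theta_t\leftarrow\theta_{t-1}+\mu\gamma_t\nabla_\theta\log p_{\theta_{t-1}}(x,z)$.

(b) *Sleep.* Draw $(x,z)\sim p_{\theta_{t-1}}$. Set $\phi_t\leftarrow\phi_{t-1}+\nu\gamma_t\nabla_\phi\log q_{\phi_{t-1}}(z\mid x)$.

---

With $X=(\theta,\phi)$ and $D=\operatorname{diag}(\mu I,\nu I)$, the associated flow is $\dot X=D\,\mathcal V(X)$, or explicitly

$$
\begin{aligned}
\dot b_j&=\mu\,\mathbb E_{\pi q}[z_j-\tanh b_j],\\
(\dot a_i,\dot w_i)&=\mu\,\mathbb E_{\pi q}\big[(x_i-\tanh(a_i+w_i\cdot z))\,(1,z)\big],\\
(\dot c_j,\dot r_{\cdot j})&=\nu\,\mathbb E_p\big[(z_j-m_j(x))\,(1,x)\big].
\end{aligned}\tag{1}
$$

The field $\mathcal V$ is analytic, bounded and globally Lipschitz. An *$\varepsilon_0$-perturbed trajectory* is a Lipschitz solution of $\dot X=D(\mathcal V(X)+e(t))$ with $|e(t)|\le\varepsilon_0$.

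The sleep loss $-\mathbb E_{p_\theta}\log q_\phi(z\mid x)$ is that of a logistic regression in which every pair $(x,z)$ has positive probability. It is coercive in $\phi$ and has a positive definite Hessian. It therefore has a unique minimizer $\phi^*(\theta)$, which is analytic in $\theta$. The *sleep-well* flow, which we denote by $\nu=\infty$, consists of the first two lines of Eq. (1) with $\phi=\phi^*(\theta)$. Only the generative part of an initialization matters in that case.

## 3 An optimization perspective

### 3.1 One hidden unit

When $k=1$, the recognition network can represent the posterior. The argument of Ikeda et al. (1998) then extends to finite rates.

**Proposition 3.1.** *Let $k=1$. For every $\pi$ and every compact set of parameters, there is a finite $\rho$ such that, when $\rho\le\nu/\mu\le\infty$, every trajectory that stays in this set converges to a critical point of the likelihood.*

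### 3.2 Two hidden units and Schwarz's condition

*From now on, $k=2$.* At an equilibrium with $b=0$, define the $2\times2$ matrices

$$
H=\mathbb E_{\pi q}[zz^T],\quad C=\mathbb E_p[(z-m)z^T],\quad V=\operatorname{diag}\mathbb E_\pi[1-m_j^2],\quad \tilde V=\operatorname{diag}\mathbb E_p[1-m_j^2],\quad P=\tilde V^{-1}C .
$$

To see their role, add a visible unit that is an independent fair coin in the data. Near zero, its weights obey

$$
\dot w=\mu(Vr-Hw),\qquad \dot r=\nu(Cw-\tilde Vr).
$$

A completed sleep phase gives $r=Pw$. We will see that suitable data can replace $V$ by the identity, which leaves the field $(P-H)w$. Since $H$ is symmetric, Schwarz's condition for this field to be a gradient is $P_{12}=P_{21}$. This holds when the recognition model is exact, for then $P=I$. The next result shows that it fails arbitrarily close to that case.

**Proposition 3.2.** *Fix distinct $\lambda_1,\lambda_2>0$ and let $n=6$. For $\delta$ near $0$, there are data distributions $\pi^\delta$ and equilibria $X^\delta$, both smooth in $\delta$, with the following properties.*

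*(i) The generative biases vanish, and the second visible unit has weights $w_2=(\lambda_1,0)$.*

*(ii) At $\delta=0$, the Jacobian of $\mathcal V$ is symmetric negative definite, $H=I$, and $C=V=\tilde V=\operatorname{diag}(v(\lambda_1),v(\lambda_2))$, where $v$ is a continuous function with values in $(0,1)$.*

*(iii) $P_{12}-H_{12}=-\delta+O(\delta^2)$ and $P_{21}-H_{21}=\delta+O(\delta^2)$.*

*Proof sketch.* Each hidden unit drives three visible units of its own. One small cross weight then makes the two causes compete. The resulting defect $P_{21}-P_{12}$ is proportional to this weight and to the difference between the errors made in predicting $z_1$ and $z_2$ linearly from $x$. A perturbation of the data restores equilibrium and cancels the symmetric part of the coupling. ∎

## 4 A dynamical system perspective

The equilibrium of Proposition 3.2 is stable, so the defect alone does not prevent convergence. We now build a larger machine around it.

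**Definition 4.1.** An *$\varepsilon$-solution* of $\dot s=f(s)$ is a Lipschitz curve with $|\dot s-f(s)|\le\varepsilon$ almost everywhere.

### 4.1 The WS algorithm as a two-player game

Given polynomials $U_1,U_2$ on $\mathbb R^d$, consider the system

$$
\dot y_1=\nabla U_1(y_1)-y_2,\qquad \dot y_2=\nabla U_2(y_2)+y_1 .\tag{2}
$$

We realize $y_j$ as the weights between hidden unit $j$ and $d$ large groups of additional visible units. Rare training patterns supply the potentials, and Proposition 3.2 supplies the two opposite signs.

**Proposition 4.2.** *Let $U_1,U_2$ and $\varrho,\eta>0$ be given. There exist $n$, a data distribution $\pi$, a statistic $T:\{\pm1\}^n\to\mathbb R^d$, a number $\varepsilon_0>0$, a compact set of parameters and, for each $|y^0|<\varrho$, a nonempty open set $\mathcal O(y^0)$ with the following property.*

*For all finite $\mu,\nu>0$, there is $\Lambda>0$ such that every $\varepsilon_0$-perturbed trajectory started in $\mathcal O(y^0)$ has an associated Lipschitz curve $y$ with $|y(0)-y^0|\le\eta$. For as long as $|y|\le\varrho$, this curve is an $\eta$-solution of Eq. (2), the trajectory stays in the compact set, and*

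$$|\mathbb E_{p_{\theta(t)}}T-y_1(\Lambda t)|\le\eta .$$

*For fixed $\mu$, the factor $\Lambda$ has a finite positive limit as $\nu\to\infty$.*

### 4.2 From games to arbitrary flows

Let $f$ be a continuous vector field on the ball $\{|s|\le2\}$ of $\mathbb R^d$. Call it *inward* if $s\cdot f(s)<0$ when $|s|=2$.

**Proposition 4.3.** *For every inward field $f$ and every $\varepsilon>0$, there exist polynomials $U_1,U_2$ on $\mathbb R^{d+2}$, numbers $\varrho,\kappa>0$ and $0<\eta\le\varepsilon/2$ and, for each $|s_0|\le1$, a point $y^0$ with the following property.*

*Every $\eta$-solution of Eq. (2) started within $\eta$ of $y^0$ satisfies $|y|\le\varrho-1$ on its interval of definition. The last $d$ coordinates of $y_1(t)$ stay within $\varepsilon/2$ of $s(\kappa^2t)$, where $s$ is an $\varepsilon$-solution of $\dot s=f(s)$ with $|s(0)-s_0|\le\varepsilon$.*

Combining the two propositions gives our main result.

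**Theorem 4.4.** *Let $f$ be an inward field in any dimension $d$, and let $\varepsilon>0$. There exist a machine with two hidden units, a nonempty open set of data distributions, a statistic $T$ of the visible units and, for each $|s_0|\le1$, a nonempty open set $\mathcal O(s_0)$ of initializations with the following property.*

*For all $\mu\in(0,\infty)$ and $\nu\in(0,\infty]$, there is $\Lambda>0$ such that every WS trajectory started in $\mathcal O(s_0)$ is bounded and satisfies*

$$
\big|\mathbb E_{p_{\theta(t)}}T-s(\Lambda t)\big|\le\varepsilon\qquad\text{for all }t\ge0,
$$

*for some $\varepsilon$-solution $s$ of $\dot s=f(s)$ with $|s(0)-s_0|\le\varepsilon$. For finite $\nu$, the same holds for $\varepsilon_0$-perturbed trajectories, where $\varepsilon_0>0$ does not depend on the rates.*

The rates are chosen *after* the data and the initialization, and they only change the speed $\Lambda$. When $f$ is Lipschitz, Grönwall's inequality shows that exact solutions are reproduced on any prescribed time interval once $\varepsilon$ is small enough. This applies, for example, to a rescaled Lorenz system.

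### 4.3 Failure of convergence

**Corollary 4.5.** *There are a machine with two hidden units, a finite training set and a nonempty open set $\mathcal O$ such that the following holds for all $\mu\in(0,\infty)$ and $\nu\in(0,\infty]$. Every trajectory started in $\mathcal O$ is bounded, none of its limit points is an equilibrium, and the learned distribution of the visible units has no limit. No continuous function decreases strictly along all nonconstant trajectories.*

The last statement also excludes gradient flows for every Riemannian metric, which Schwarz's test alone cannot do. By Proposition 3.1, neither the corollary nor the theorem holds with one hidden unit.

**Corollary 4.6.** *Take the machine, training set and open set of Corollary 4.5. For all finite $\mu,\nu>0$, there is a constant $K$ with the following property. If the online WS algorithm starts in $\mathcal O$ and $\sum_t\gamma_t=\infty$, then the learned distribution of the visible units fails to converge with probability at least $1-K\sum_t\gamma_t^2$.*

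## 5 Conclusions

WS has no general convergence guarantee for binary Helmholtz machines, and sleeping longer does not provide one. With one hidden unit, the sleep-well algorithm is gradient ascent on the likelihood. With two, it can approximate any flow.

Our examples are worst-case constructions. They use many visible units, and their moving weights are small. We do not claim that their data can be generated exactly by the machine, or that a standard random initialization is likely to fall in $\mathcal O$. We have also used the $\pm1$ coding of the units throughout. The $0/1$ coding defines the same models but preconditions the updates differently, and our proof does not cover it. Convergence on realizable data from small random weights remains open.

## 6 Proofs

For a hidden unit $j\in\{1,2\}$, we write $j'$ for the other one.

### Proof of Proposition 3.1

When $k=1$, the posterior log-odds of $z$ are affine in $x$, so $q_{\phi^*(\theta)}$ is the exact posterior. The wake field at $\phi^*(\theta)$ is therefore $-\nabla L$, where $L(\theta)=-\mathbb E_\pi\log p_\theta(x)$.

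Rescale time so that $\mu=1$, and let $\Delta=\phi-\phi^*(\theta)$. The sleep loss is strongly convex on compact sets, so for some $c_0>0$,

$$
\dot\theta=-\nabla L+O(|\Delta|),\qquad \Delta\cdot\dot\Delta\le-c_0\nu|\Delta|^2+O(|\Delta||\dot\theta|),
$$

with constants independent of $\nu$. For large $\nu$, the analytic function $E=L+\frac12|\Delta|^2$ thus satisfies $\dot E\le-\frac12(|\nabla L|^2+|\Delta|^2)$.

For fixed $\nu$, both $|\nabla E|$ and $|\dot X|$ are $O(|\nabla L|+|\Delta|)$. Hence $\dot E\le-c_1|\nabla E||\dot X|$ for some $c_1>0$, and $\dot E=0$ implies $\dot X=0$. A bounded curve with these two properties converges (Absil et al., 2005, Theorem 2.2). At its limit, $\nabla L=0$ and $\Delta=0$. For $\nu=\infty$, use the same argument with $\Delta=0$. ∎

### Proof of Proposition 3.2

**The unperturbed machine.** Let *module* 1 consist of $z_1,x_1,x_2,x_3$, and module 2 of $z_2,x_4,x_5,x_6$. Give $z_j$ the generative weight $\lambda_j$ to each visible unit of its module, and set all other generative parameters to zero. Let $\pi^0$ be the resulting law of $x$.

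The modules are independent. The posterior is factorial, with $m_1=\tanh(\lambda_1(x_1+x_2+x_3))$ and a similar formula for $m_2$. Taking it as the recognition model gives $\pi^0q=p$, and thus an equilibrium $X^0$. There $H=I$ and $C=V=\tilde V=\operatorname{diag}(v_1,v_2)$, where

$$v_j=\mathbb E[1-m_j^2]=\mathbb E[z_j(z_j-m_j)]=v(\lambda_j)\in(0,1).$$

Put $\beta_j=\tanh\lambda_j$. At $X^0$, the 20 components of $\mathbb E_q[\nabla_\theta\log p\mid x]$ are

$$
m_j,\qquad x_i-\beta_jm_j,\qquad x_im_j-\beta_j,\qquad (x_i-\beta_jm_j)\,m_{j'}\qquad(i\text{ in module }j).\tag{3}
$$

*These functions, together with $1$ and $m_1m_2$, are linearly independent.* To see this, write $m_1=A(x_1+x_2+x_3)+Bx_1x_2x_3$, where $3A+B=\tanh3\lambda_1$ and $A-B=\tanh\lambda_1$. Then $4B=\tanh3\lambda_1-3\tanh\lambda_1\neq0$, so $x_1,x_2,x_3,m_1$ are linearly independent. The same holds in module 2. Now sort the functions by their parity under the sign change of each module.

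- Those that are odd in exactly one module are independent by what precedes.
- The seven that are odd in both span the same space as $m_1m_2$ and the six products $x_im_{j'}$. These are distinct elements of a tensor product basis.
- The rest span the same space as $1$ and the six products $x_im_j$. In module 1, the coefficients of these products on $x_2x_3,\ x_1x_3,\ x_1x_2$ form the matrix $A\mathbf 1\mathbf 1^T+(B-A)I$. Its eigenvalues are $B-A<0$ and $2A+B=(3\tanh3\lambda_1-\tanh\lambda_1)/4>0$. Module 2 is similar and involves different monomials.

**The Jacobian.** The wake field is $-\nabla_\theta\mathrm{KL}(\pi^0q\,\|\,p)$, and the sleep field is $-\nabla_\phi\mathrm{KL}(p\,\|\,\pi^0q)$. Since $\pi^0q=p$ at $X^0$, the two divergences have the same Hessian there, namely the quadratic form

$$\mathbb E\big[(d\theta\cdot\nabla_\theta\log p-d\phi\cdot\nabla_\phi\log q)^2\big].$$

The Jacobian of $\mathcal V$ is minus this Hessian. If the form vanishes, conditioning on $x$ and using the independence of the functions (3) gives $d\theta=0$. Then $d\phi=0$, because the sleep loss has a positive definite Hessian. This proves (ii).

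**The defect.** Set the weight from $z_2$ to $x_1$ equal to $\alpha$, and let $\phi=\phi^*(\theta)$. In this paragraph, derivatives in $\alpha$ and expectations are taken at $\alpha=0$. The derivative of $\log p$ is $S=(x_1-\beta_1z_1)z_2$.

Let $\hat z_j$ be the least-squares linear predictor of $z_j$ from the visible units of its module. It is their sum multiplied by $\beta_j/(1+2\beta_j^2)$, and its mean squared error is

$$u_j=1-\mathbb E[z_j\hat z_j]=\frac{1-\beta_j^2}{1+2\beta_j^2}.$$

In particular, $u_1\ne u_2$.

Write $\partial_\alpha m_j=(1-m_j^2)\psi_j$, where $\psi_j$ is affine in $x$. Differentiating the equations that define $\phi^*$ gives

$$
\mathbb E[S(z_j-m_j)\psi]=\mathbb E[(1-m_j^2)\psi_j\psi]\qquad\text{for every affine }\psi(x).
$$

The unique solution is $\psi_1=-\beta_1\hat z_2$ and $\psi_2=x_1-\beta_1\hat z_1$. Indeed, both sides then vanish when $\psi$ is an affine function of module $j$. When $\psi$ is a linear function of module $j'$, both sides equal $-\beta_1v_1\mathbb E[z_2\psi]$ for $j=1$, and $v_2\mathbb E[(x_1-\beta_1z_1)\psi]$ for $j=2$.

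Since $\partial_\alpha C_{jj'}=\mathbb E[S(z_j-m_j)z_{j'}]-\mathbb E[(1-m_j^2)\psi_jz_{j'}]$, we obtain

$$
\begin{aligned}
\partial_\alpha C_{12}&=-\beta_1v_1+\beta_1v_1(1-u_2)=-\beta_1v_1u_2,\\
\partial_\alpha C_{21}&=0-v_2\big(\beta_1-\beta_1(1-u_1)\big)=-\beta_1v_2u_1 .
\end{aligned}
$$

It follows that

$$P_{21}-P_{12}=\beta_1(u_2-u_1)\,\alpha+O(\alpha^2).\tag{4}$$

Define $X^\delta$ by taking $\alpha=2\delta/(\beta_1(u_2-u_1))$. It satisfies (i), and its sleep field vanishes.

**The data.** We ask that $\pi^\delta$ have total mass one, that the wake field vanish at $X^\delta$, and that

$$H_{12}=\mathbb E_{\pi^\delta}[m_1m_2]=\tfrac12(P_{12}+P_{21}).$$

The matrix $P$ does not depend on the data, so these are 22 linear equations in $\pi^\delta$, with coefficients smooth in $\delta$. At $\delta=0$ they have full row rank, by the independence proved above, and the strictly positive solution $\pi^0$. They therefore have a smooth positive solution for small $\delta$. Equation (4) now gives (iii). ∎

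### Proof of Proposition 4.2

We need two lemmas. The first one makes our estimates independent of the rates. We write $\|\cdot\|$ for the supremum norm on a time interval $[0,t]$.

**Lemma 6.1.** *Let $\mathcal H$ be a symmetric positive definite $2\times2$ block matrix. There is $K$ such that, for all $\mu,\nu>0$, every solution of $\dot X=D(-\mathcal H(t)X+e)$ with $|\mathcal H(t)-\mathcal H|\le1/K$ satisfies $\|X\|\le K(|X(0)|+\|e\|)$.*

*Proof.* It suffices to treat $\mathcal H(t)=\mathcal H$. The general case follows by moving $(\mathcal H-\mathcal H(t))X$ into $e$ and doubling $K$.

Write $X=(X_1,X_2)$ and $Z=\mathcal H_{21}X_1+\mathcal H_{22}X_2$. Let $\mathcal S=\mathcal H_{11}-\mathcal H_{12}\mathcal H_{22}^{-1}\mathcal H_{21}$, which is positive definite. Then

$$
\dot X_1=\mu(-\mathcal SX_1-\mathcal H_{12}\mathcal H_{22}^{-1}Z+e_1),\qquad \dot Z=-\nu\mathcal H_{22}(Z-e_2)+\mathcal H_{21}\dot X_1 .
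$$

For $\mu\le\nu$, variation of constants gives, with $K_1$ depending only on $\mathcal H$,

$$
\|X_1\|\le K_1\big(|X(0)|+\|e\|+\|Z\|\big),\qquad \|Z\|\le K_1\Big(|X(0)|+\|e\|+\frac\mu\nu(\|X_1\|+\|Z\|)\Big).
$$

This proves the claim when $\mu/\nu$ is below a constant. Exchanging the blocks proves it when $\nu/\mu$ is below a constant. In the remaining range, $D$ has a bounded condition number, and $X^TD^{-1}X$ is nonincreasing whenever $|X|\ge\|e\|/\lambda_{\min}(\mathcal H)$. The claim follows there too. ∎

**Lemma 6.2.** *Fix a polynomial $U$ on $\mathbb R^d$, a ball centered at the origin and $g_0>0$. For all small enough $\delta>0$ and all $g\ge g_0$, there are finitely many unit vectors $\xi_l$, masses $M_l\ge0$ and thresholds $\chi_l$, and a margin $\eta_0\in(0,1]$, such that*

$$\Big|\sum_lM_l\xi_l\varsigma_l-gy-\delta\nabla U(y)\Big|\le\delta^2$$

*for all $y$ in the ball and all $\varsigma_l\in[-1,1]$ that equal $\operatorname{sign}(\xi_l\cdot y-\chi_l)$ whenever $|\xi_l\cdot y-\chi_l|\ge\eta_0$.*

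*Proof.* Powers of linear forms span the polynomials, so $U(y)=\sum_{i=1}^JF_i(\xi_i\cdot y)$ for unit vectors $\xi_i$ and univariate polynomials $F_i$. Then

$$
\frac g2|y|^2+\delta U(y)=\sum_i\Big[\frac g{2J}(\xi_i\cdot y)^2+\delta F_i(\xi_i\cdot y)\Big]+\frac g2\,y^T\Big(I-\frac1J\sum_i\xi_i\xi_i^T\Big)y .
$$

Each bracket is convex on the ball for small $\delta$. The last term is a sum of squares of linear forms. The gradient is therefore a finite sum of terms $\xi\,h(\xi\cdot y)$, with $h$ continuous and nondecreasing on the relevant interval.

Approximate each $h$ by a staircase on a fine grid. A staircase is a constant plus a nonnegative combination of shifted sign functions. A constant of either sign is obtained from a threshold at distance at least one from the interval. If $\eta_0$ is less than half the mesh, at most one step of each staircase is undetermined, and its height tends to zero with the mesh. ∎

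We now prove the proposition. The constants are chosen in this order: $\lambda_1=1$ and $\lambda_2\neq1$ close to $1$; a small $\delta>0$; the families of Lemma 6.2; a large number $B$; and a large integer $N$. We take $\varepsilon_0=1/N$, and $\mathcal O(y^0)$ will be a ball of radius $1/N$.

**Step 1: the data and the rescaled equations.** The machine has six *core* visible units and $d+2$ groups of $N$ *probe* units. Let finitely many *patterns* $\xi_l\in[-1,1]^{d+2}$ with masses $M_l\ge0$ be given. They are specified in Step 2 and do not depend on $N$.

Under $\pi$, the core has law $\pi^\delta$ and is independent of the probes. To sample the probes, first draw a label. It equals $(l,+)$ or $(l,-)$ with probability $N^{-3/4}M_l/2$ each, and $0$ otherwise. Given the label, the probes are independent. Those in group $g$ have mean $\pm\xi_{lg}$ under the label $(l,\pm)$, and mean zero under the label $0$.

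For a probe $i$, write $(a_i,w_i,r_i)=N^{-3/4}(A_i,W_i,R_i)$. Let $\bar R_j\in\mathbb R^{d+2}$ be the vector of group averages of $R_{ij}$. Let $X_c$ collect all remaining parameters, which start within $1/N$ of $X^\delta$. Consider a time interval on which $A_i,W_i,R_i$ are bounded independently of $N$ and $X_c$ lies in a small fixed ball around $X^\delta$. All estimates below are uniform in the probe, the time and the rates.

The probes add $\Xi_j=\sum_ir_{ij}x_i$ to the argument of $m_j$. Given the label $0$ under $\pi$, or given $z$ under $p$, the mean and variance of $\Xi_j$ are $O(N^{-1/2})$. Thus $\mathbb E|\Xi_j|=O(N^{-1/4})$ in both cases. The other labels have total probability $O(N^{-3/4})$. Consequently

$$\dot X_c=D\big(\mathcal V_c(X_c)+O(N^{-1/4})\big),$$

where $\mathcal V_c$ is the field of the six-unit machine. By Proposition 3.2(ii), $\mathcal V_c(X_c)=-\mathcal H(t)(X_c-X^\delta)$, where $\mathcal H(t)$ is close to a fixed positive definite matrix when $\delta$ and the ball are small. Lemma 6.1 gives

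$$|X_c-X^\delta|=O(N^{-1/4}).\tag{5}$$

From now on, $H,C,V,\tilde V,P$ denote the matrices of the six-unit machine at $X^\delta$. Its equilibrium equations give $\mathbb E_{\pi q}z=0$ and $\mathbb E_p[z-m]=0$.

For a probe $i$, let $m_j^{(i)}$ be $m_j$ with the term $r_{ij}x_i$ removed. Then

$$m_j=m_j^{(i)}+r_{ij}x_i\big(1-(m_j^{(i)})^2\big)+O(N^{-3/2}).$$

Moreover, $x_i$ is independent of $m_j^{(i)}$ given the label under $\pi$, and given $z$ under $p$. Put

$$\varsigma_{lj}=\tfrac12\big(\mathbb E[m_j\mid l,+]-\mathbb E[m_j\mid l,-]\big)\in[-1,1],\qquad \Phi_{gj}=\sum_lM_l\xi_{lg}\varsigma_{lj}.$$

For a probe $i$ in group $g$, these facts and Eq. (5) give, up to errors $O(N^{-1/4})$,

$$
\begin{aligned}
N^{3/4}\,\mathbb E_{\pi q}[x_iz]&=\Phi_g+VR_i,\\
N^{3/4}\,\mathbb E_{\pi q}[\tanh(a_i+w_i\cdot z)\,(1,z)]&=(A_i,\ HW_i),\\
N^{3/4}\,\mathbb E_p[(z-m)x_i]&=CW_i-\tilde VR_i .
\end{aligned}
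$$

Also $\mathbb E_\pi x_i=0$, and the rescaled perturbation is at most $N^{3/4}\varepsilon_0=N^{-1/4}$. Hence $\dot A_i=\mu(-A_i+O(N^{-1/4}))$ and

$$
\begin{pmatrix}\dot W_i\\ \dot R_i\end{pmatrix}=D\left[-\mathcal K\begin{pmatrix}W_i\\R_i\end{pmatrix}+\begin{pmatrix}\Phi_g\\0\end{pmatrix}+O(N^{-1/4})\right],\qquad \mathcal K=\begin{pmatrix}H&-V\\-C&\tilde V\end{pmatrix}.\tag{6}
$$

At $\delta=0$, the matrix $\mathcal K$ is symmetric positive definite because $0<v_j<1$. Lemma 6.1 therefore applies to it for small $\delta$.

Given the label $(l,\pm)$, the sum $\Xi_j$ has mean $\pm N^{1/4}\xi_l\cdot\bar R_j$ and variance $O(N^{-1/2})$. For a fixed margin $\eta_0>0$, Chebyshev's inequality lets us assume, without changing the order of the error in Eq. (6), that

$$\varsigma_{lj}=\operatorname{sign}(\xi_l\cdot\bar R_j)\quad\text{whenever }|\xi_l\cdot\bar R_j|\ge\eta_0/2 .\tag{7}$$

**Step 2: the patterns.** The first two groups are *markers*. They provide thresholds and let a pattern act on one hidden unit only. The last $d$ groups carry the *signal*. We write $\bar w_j,\bar r_j\in\mathbb R^d$ for their group averages of $W_{ij}$ and $R_{ij}$.

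Include the first two coordinate vectors of $\mathbb R^{d+2}$ as patterns, each with mass $B$. Let $\mathbf s^1=(1,1)$ and $\mathbf s^2=(1,-1)$, and define $(W^g,R^g)=\mathcal K^{-1}(\mathbf s^g,0)$ for $g=1,2$. At $\delta=0$ we have $R^g=(I-V)^{-1}\mathbf s^g$, so $R^g$ has the signs of $\mathbf s^g$ for small $\delta$. The vectors $\rho_j=(R^1_j,R^2_j)$ then have signs $(+,+)$ and $(+,-)$, and form a basis of $\mathbb R^2$.

For $j=1,2$, apply Lemma 6.2 to $U_j$ on the ball of radius $\varrho+1$, with linear coefficient $2-P_{jj}-V_{jj}$. This coefficient tends to $1-v_j>0$ as $\delta\to0$. Let $\eta_0$ be the smaller of the two margins. For each triple $(\xi,M,\chi)$ in the family of $U_j$, include the two patterns $(\omega^\pm/B,\ \xi)$, each with mass $M/2$, where $\omega^\pm\in\mathbb R^2$ are defined by

$$\omega^\pm\cdot\rho_j=-\chi,\qquad \omega^\pm\cdot\rho_{j'}=\pm(\varrho+3).$$

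These patterns lie in $[-1,1]^{d+2}$ for large $B$.

The center of $\mathcal O(y^0)$ has $X_c=X^\delta$ and $A_i=0$. It has $(W_i,R_i)=B(W^g,R^g)$ in marker group $g$, and $W_{ij}=R_{ij}=(y^0_j)_g$ in the $g$th signal group.

**Step 3: only the signal moves.** Consider the longest initial time interval on which the following conditions hold.

- (B1) $X_c$ lies in the ball of Step 1.
- (B2) Each $|A_i|\le1$, and each $(W_i,R_i)$ is within $1$ of its group average.
- (B3) The average of marker group $g$ is within $1$ of $B(W^g,R^g)$.
- (B4) $|\bar w_j|\le\varrho+1$ and $|\bar r_j|\le\varrho+1$.

These conditions define the required compact set, and Step 1 applies on this interval.

By Eq. (5), (B1) holds strictly. The term $\Phi_g$ is common to a whole group. Subtracting the group average from Eq. (6) and using Lemma 6.1 shows that the deviations in (B2) are $O(N^{-1/4})$. So are the $A_i$, by their own equation.

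For large $B$, (B3) and Eq. (7) give $\Phi_g=B\mathbf s^g+O(1/B)$ in marker group $g$. By Lemma 6.1, the deviation in (B3) is $O(1/B)+O(N^{-1/4})$, which is less than $1/2$. Only (B4) can therefore end the interval.

**Step 4: the signal plays the game.** For the two patterns $\xi^\pm=(\omega^\pm/B,\xi)$ attached to $U_j$, condition (B3) gives

$$
\xi^\pm\cdot\bar R_j=\xi\cdot\bar r_j-\chi+O(1/B),\qquad \xi^\pm\cdot\bar R_{j'}=\pm(\varrho+3)+\xi\cdot\bar r_{j'}+O(1/B).
$$

Take $B$ so large that these errors are below $\eta_0/2$. By Eq. (7), the contributions of the two patterns to the signal of unit $j'$ cancel. Their contribution to unit $j$ is $M\xi\varsigma$, with $\varsigma$ as in Lemma 6.2. Averaging Eq. (6) over each signal group gives, for large $N$,

$$
\begin{aligned}
\dot{\bar w}_j/\mu&=(2-P_{jj})\,\bar r_j+\delta\nabla U_j(\bar r_j)-\bar w_j-H_{jj'}\bar w_{j'}+O(\delta^2),\\
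\dot{\bar r}_j/(\nu\tilde V_{jj})&=P_{jj}\bar w_j+P_{jj'}\bar w_{j'}-\bar r_j+O(\delta^2).
\end{aligned}\tag{8}
$$

The constants in $O(\delta)$ and $O(\delta^2)$ terms depend only on $U_1,U_2,\varrho$ and $\lambda_2$.

Since $P$ and $H$ are both $I+O(\delta)$, the difference $\Delta_j=\bar w_j-\bar r_j$ satisfies

$$\dot\Delta_j=-(\mu+\nu\tilde V_{jj})\big(\Delta_j+O(\delta)\big).$$

It starts at $O(N^{-1/4})$, so it remains $O(\delta)$ whatever the rates. Define

$$
\tau_j=\frac1\mu+\frac1{\nu\tilde V_{jj}},\qquad y_j=\frac1{\tau_j}\Big(\frac{\bar w_j}\mu+\frac{\bar r_j}{\nu\tilde V_{jj}}\Big).
$$

The vector $y_j$ is a convex combination of $\bar w_j$ and $\bar r_j$, so it is within $O(\delta)$ of both. Hence (B4) holds strictly for as long as $|y|\le\varrho$, and $y$ starts within $O(N^{-1/4})$ of $y^0$.

Adding the two lines of Eq. (8), and noting that $(1-P_{jj})\Delta_j=O(\delta^2)$, we obtain

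$$\tau_j\dot y_j=\delta\nabla U_j(y_j)+(P_{jj'}-H_{jj'})\,y_{j'}+O(\delta^2).$$

Now regard $y$ as a function of $\Lambda t$, where $\Lambda=\delta/\tau_1$. By Proposition 3.2(iii), it solves Eq. (2) up to an error $O(\delta)$, with the right side of the second equation multiplied by $\tau_1/\tau_2$. For all rates, this ratio lies between $1$ and $\tilde V_{22}/\tilde V_{11}=v(\lambda_2)/v(\lambda_1)+O(\delta)$. Choosing $\lambda_2$ close to $\lambda_1$, and then $\delta$ small, makes $y$ an $\eta$-solution. Also, $\Lambda\to\delta\mu$ as $\nu\to\infty$.

Finally, for each signal group $g$, let

$$T_g(x)=\frac{N^{-1/4}}{\tanh\lambda_1}\;x_2\sum_{i\in g}x_i .$$

By Proposition 3.2(i) and Eq. (5), $\mathbb E_p[x_2(1,z_1,z_2)]=(0,\tanh\lambda_1,0)+O(N^{-1/4})$. Conditioning on $z$ gives $\mathbb E_pT=\bar w_1+O(N^{-1/4})$, which is within $\eta$ of $y_1$. ∎

### Proof of Proposition 4.3

By uniform approximation, we may assume that $f$ is an inward polynomial field. Choose polynomials $F_l$ with $\partial F_l/\partial\sigma_l=f_l$ for $l=1,\dots,d$. Identify $\mathbb R^2$ with $\mathbb C$, and write $y_1=(\zeta_1/\kappa,\sigma)$ and $y_2=(\zeta_2/\kappa,\tilde\sigma)$, with $\zeta_j\in\mathbb C$ and $\sigma,\tilde\sigma\in\mathbb R^d$. For small $\kappa>0$, set $\eta=\kappa^3$ and

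$$
\begin{aligned}
U_1&=\frac1{\kappa^2}\Big(\frac{|\zeta_1|^2}2-\frac{|\zeta_1|^4}4\Big)+\kappa\sum_{l=1}^d\Big(-\frac l2\sigma_l^2\operatorname{Re}\zeta_1^l+F_l(\sigma)\operatorname{Im}\zeta_1^l\Big)+\frac{\kappa^2}2\,\sigma\cdot f(\sigma),\\
U_2&=-\frac{|\tilde\sigma|^2}{2\kappa^3}.
\end{aligned}
$$

Let $y^0$ be given by $(\zeta_1,\zeta_2)=(1,-\mathrm i)$, $\sigma=s_0$ and $\tilde\sigma=0$. We work on an initial interval where $|\sigma|\le3$ and $|\zeta_j|\le2$. Constants below depend only on $f$.

**The clock.** We have $\dot{\tilde\sigma}=-\tilde\sigma/\kappa^3+O(1)$, so $\tilde\sigma=O(\kappa^3)$. Moreover,

$$\dot\zeta_1=(1-|\zeta_1|^2)\zeta_1-\zeta_2+O(\kappa^3),\qquad \dot\zeta_2=\zeta_1+O(\kappa^3).$$

Without the error terms, this system has the periodic solution $(e^{\mathrm it},-\mathrm ie^{\mathrm it})$. Substituting $\zeta_1=(1+\alpha)e^{\mathrm it}$ and $\zeta_2=(-\mathrm i+\beta)e^{\mathrm it}$ and linearizing gives

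$$\dot\alpha=-\mathrm i\alpha-2\operatorname{Re}\alpha-\beta,\qquad \dot\beta=-\mathrm i\beta+\alpha .$$

As a real system, this has characteristic polynomial $\lambda(\lambda^3+2\lambda^2+4\lambda+4)$. The roots of the cubic have negative real parts by the Routh-Hurwitz criterion, since $2\cdot4>4$. The orbit is thus exponentially attracting, and the perturbed solution stays within $O(\kappa^3)$ of it on the whole interval. With $\vartheta=\arg\zeta_1$, we obtain

$$\zeta_1=e^{\mathrm i\vartheta}+O(\kappa^3),\qquad \dot\vartheta=1+O(\kappa^3).$$

**Averaging.** Let $Y_l=-l\sigma_le_l$ and $Z_l=\nabla F_l$, where $e_l$ is the $l$th coordinate vector. Then

$$
\dot\sigma=\kappa G(\sigma,\vartheta)+\frac{\kappa^2}2\nabla(\sigma\cdot f)+O(\kappa^3),\qquad G=\sum_l\big(Y_l\cos l\vartheta+Z_l\sin l\vartheta\big).
$$

Put $h=\sum_l(Y_l\sin l\vartheta-Z_l\cos l\vartheta)/l$, so that $\partial_\vartheta h=G$. Writing $\partial$ for the Jacobian in $\sigma$, we get

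$$\frac{d}{dt}(\sigma-\kappa h)=\kappa^2G_2+O(\kappa^3),\qquad G_2=\tfrac12\nabla(\sigma\cdot f)-(\partial h)\,G .$$

The mean of $-(\partial h)G$ over $\vartheta$ is $\sum_l\frac1{2l}\big((\partial Z_l)Y_l-(\partial Y_l)Z_l\big)$. Both $Y_l$ and $Z_l$ are gradients, so their Jacobians are symmetric, and

$$
(\partial Z_l)Y_l-(\partial Y_l)Z_l=\nabla(Y_l\cdot Z_l)-2(\partial Y_l)Z_l=-l\,\nabla(\sigma_lf_l)+2l\,f_le_l .
$$

The mean of $G_2$ is therefore exactly $f$. Let $h_2$ be the $\vartheta$-periodic primitive of $G_2-f$ with mean zero, and define $s(\kappa^2t)=\sigma-\kappa h-\kappa^2h_2$. Then

$$s(\kappa^2t)=\sigma(t)+O(\kappa),\qquad \dot s=f(s)+O(\kappa).$$

For small $\kappa$, the curve $s$ cannot leave the ball of radius $2$, because $f$ is inward. Thus $|\sigma|\le2+O(\kappa)$ and $|\zeta_j|=1+O(\kappa^3)$, so our interval is the whole interval of definition. Take $\varrho=3/\kappa+5$, and $\kappa$ so small that all errors are below $\varepsilon/2$. ∎

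### Proof of Theorem 4.4

Apply Proposition 4.2 in dimension $d+2$ to the potentials, $\varrho$ and $\eta$ of Proposition 4.3, and keep the last $d$ coordinates of $T$. The curve $y$ is an $\eta$-solution while $|y|\le\varrho$, and it then satisfies $|y|\le\varrho-1$. By continuity, it never leaves that ball. Multiplying $\Lambda$ by $\kappa^2$ gives the claim for finite $\nu$ and the distribution $\pi$.

Replacing $\pi$ by $\pi'$ changes $\mathcal V$ by $O(|\pi-\pi'|)$, uniformly in $X$. After halving $\varepsilon_0$, the claim thus holds on a neighborhood of $\pi$ that does not depend on the rates.

Now fix the data, $\mu$ and the initial point, and let $\nu\to\infty$. The trajectories stay in one compact set. As in the proof of Proposition 3.1, $\Delta=\phi-\phi^*(\theta)$ satisfies $\Delta\cdot\dot\Delta\le-c_0\nu|\Delta|^2+O(|\Delta|)$. Hence $|\Delta(t)|=O(e^{-c_0\nu t}+1/\nu)$. By Grönwall's inequality, $\theta$ converges locally uniformly to the sleep-well trajectory.

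The factors $\Lambda$ converge to a positive limit, and the curves $s$ are uniformly bounded and Lipschitz. A subsequence of these curves converges locally uniformly. The inequalities

$$\Big|s(t_2)-s(t_1)-\int_{t_1}^{t_2}f(s)\Big|\le\varepsilon(t_2-t_1)$$

pass to the limit, as do the bounds on $s(0)-s_0$ and on $\mathbb E_pT-s(\Lambda t)$. This proves the case $\nu=\infty$. ∎

### Proof of Corollary 4.5

Apply Theorem 4.4 to $f(s)=(1-|s|^2)s+\mathrm is$ on $\mathbb R^2=\mathbb C$, with $s_0=1$ and $\varepsilon=1/10$. The open set of data distributions contains one with rational probabilities. This is the empirical distribution of a finite training set.

At $|s|=1/2$, the radial velocity of an $\varepsilon$-solution is at least $3/8-1/10>0$. Hence $|s|\ge1/2$ for all time, and the angular velocity is at least $4/5$. The first coordinate of $\mathbb E_{p_{\theta(t)}}T$ therefore takes a value at least $2/5$ and a value at most $-2/5$ in every time interval of length $8/\Lambda$. In particular, the learned distribution has no limit.

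If an equilibrium were a limit point, the trajectory would stay arbitrarily close to it during some interval of that length, which is impossible. The limit set is thus nonempty, compact, invariant and free of equilibria. A continuous function that does not increase along trajectories is constant on this set, and hence along a nonconstant trajectory. ∎

### Proof of Corollary 4.6

The iterates satisfy $X_t=X_{t-1}+\gamma_tD\mathcal V(X_{t-1})+\mathcal M_t-\mathcal M_{t-1}$, where $\mathcal M$ is a martingale with $\mathcal M_0=0$ and increments $O(\gamma_t)$. Let $Y$ be the piecewise linear curve that takes the value $X_t-\mathcal M_t$ at time $\gamma_1+\dots+\gamma_t$. It is defined for all times because $\sum_t\gamma_t=\infty$. On its $t$th piece,

$$\dot Y=D\mathcal V(X_{t-1}),\qquad |Y-X_{t-1}|\le\sup_t|\mathcal M_t|+O\big(\sup_t\gamma_t\big).$$

Both $\mathcal V$ and $\theta\mapsto\mathbb E_{p_\theta}T$ are globally Lipschitz. When the right side of the last inequality is below a small constant, $Y$ is an $\varepsilon_0$-perturbed trajectory, and the values of $\mathbb E_pT$ at $Y$ and at $X_{t-1}$ differ by at most $1/5$. By the preceding proof, the first coordinate of $\mathbb E_{p_{\theta_t}}T$ is then at least $1/5$ infinitely often and at most $-1/5$ infinitely often.

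By Doob's inequality, $\mathbb E\sup_t|\mathcal M_t|^2=O(\sum_t\gamma_t^2)$, and also $\sup_t\gamma_t^2\le\sum_t\gamma_t^2$. Markov's inequality shows that this event has probability at least $1-K\sum_t\gamma_t^2$. ∎
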